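\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}

\title{No Regular NCP Function Gives Predictor Corrector Methods\\ a Uniform Step Size, but a Differentiable One Does}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictor-corrector methods built on a nonlinear complementarity (NCP) function follow the solution of a parameterized nonlinear program using linear systems alone. Their use in real time rests on the assumption that one step size works along the entire solution trajectory. This paper shows that the assumption fails for every NCP function that meets the hypotheses of semismooth Newton theory. The counterexample is a strongly convex quadratic program with simple bounds, a scalar parameter, and a solution trajectory with one kink. For positively homogeneous functions, such as the minimum and Fischer--Burmeister functions, no choice of step sizes and no number of corrector steps recovers the solution after the kink. For each of these functions it is also PSPACE-hard to decide whether the corrector converges, even on quadratic programs of bounded condition number. In the other direction, an explicit continuously differentiable NCP function is constructed for which the same full steps have a uniform step size on every strongly regular trajectory of minimizers, and converge quadratically under strict complementarity.
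\end{abstract}

\section{Introduction}
In model predictive control (MPC) and other real-time applications, an optimization problem changes a little between sampling instants and only a few iterations can be spent on each instance. A solution tracking method is useful in this setting if there is a $\kappa>0$, the same along the whole trajectory, such that the method can absorb any parameter change smaller than $\kappa$.

Methods that linearize the optimality conditions as a generalized equation have this property under strong regularity \cite{robinson,zavala,dkrv}, but they solve a quadratic program (QP) at every step. Liao-McPherson, Nicotra and Kolmanovsky \cite{sspc} proposed a semismooth predictor-corrector (SSPC) method which makes the same regularity assumption and solves only linear systems. It rewrites the optimality conditions with an NCP function and takes full Euler and Newton steps. The error estimates in \cite{sspc} hold in neighbourhoods that depend on the current solution. The existence of $\kappa$ is assumed there, and adaptive step sizes are proposed as a way to gain robustness.

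For the minimum function there is reason for doubt. Its Newton method can cycle on linear complementarity problems with a P-matrix \cite{bg} and on strongly convex QPs \cite{chr}. By scaling, such a cycle rules out a radius of convergence that is uniform in the parameter. However, these examples start from a chosen point, and they rely on the fact that the minimum function selects an active set at each step. Many other NCP functions are available \cite{fischer,sunqi,cck}, and most of them blend the active and inactive cases. One could hope that a better function, or a warm start with carefully chosen steps, removes the difficulty. We know of no earlier result that decides this.

In this paper we answer the question. Call an NCP function \emph{regular} if it is semismooth and gives nonsingular generalized Jacobians at degenerate solutions, as in the theory of \cite{qisun,qijiang}.
\begin{enumerate}
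\item No regular NCP function has a uniform step size on all strongly convex QPs, and the tracking error need not vanish with the step size. If the function is positively homogeneous, every step size rule fails (Theorem~\ref{thm:main}).
\item For every homogeneous regular function, deciding whether the corrector converges is PSPACE-hard (Theorem~\ref{thm:pspace}).
\item One fixed NCP function, with no tuning parameter, has a uniform step size on every strongly regular trajectory of minimizers (Theorem~\ref{thm:smooth}). Like the functions of Mangasarian \cite{mangasarian}, it is differentiable and hence not regular.
\end{enumerate}
Thus the hypothesis that gives fast local convergence at degenerate solutions is incompatible with following trajectories through them by full steps.

The negative results come from showing that each constraint updates a scalar weight according to one sign. They are similar in spirit to the impossibility theorem for uncoupled learning dynamics in \cite{hart}. Proving hardness by making an optimization algorithm iterate a circuit is an idea from work on pivoting and strategy improvement \cite{apr,fs}. Our delay device resembles the layer-by-layer release of constraints analysed in \cite{ph}.

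Section~\ref{s:problem} describes the problems and Section~\ref{s:ncp} defines regular NCP functions. Section~\ref{s:steps} recalls the steps and derives the weight dynamics. The negative results are in Section~\ref{s:negative} and the positive result is in Section~\ref{s:positive}. Section~\ref{s:conclusions} concludes, and the appendix holds the longer proofs.

\section{Problem formulation and background}\label{s:problem}
Consider the parameterized nonlinear program
\begin{equation}\label{eq:NLP}
\min_z\ f(z,p)\quad\text{s.t.}\quad g(z,p)=0,\quad c(z,p)\le0 ,
\end{equation}
with Lagrangian $L=f+\lambda^Tg+v^Tc$ and primal-dual variable $x=(z,\lambda,v)$. Put
\[
F_0(x,p)=(\nabla_zL,\ g),\qquad \xi_i(x,p)=(-c_i,\ v_i)\in\reals^2 .
\]
The KKT conditions say that $F_0=0$ and that every $\xi_i$ lies on one of the two nonnegative half-axes. Strict complementarity means that no $\xi_i$ is zero.

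\begin{ass}\label{ass}
The maps $F_0$ and $c$ are continuously differentiable in $(x,p)$. The set $\mathcal P$ is compact, and $x^*(p)$, $p\in\mathcal P$, is a continuous family of KKT points. At each of them the gradients of the equality and active inequality constraints are linearly independent (LICQ). Moreover, $\nabla_z^2L$ is positive definite on the common null space of the gradients of the equalities and of the inequalities with $v_i>0$ (SSOSC).
\end{ass}

This is the pointwise strong regularity assumption of \cite{sspc}, imposed on one branch. Our counterexamples have the form
\begin{equation}\label{eq:QP}
\min_{z\in\reals^n}\ \tfrac12z^THz+p\,b^Tz\quad\text{s.t.}\quad z\le0,\qquad H=H^T\succ0,\quad p\in\reals .
\end{equation}
Problem \eqref{eq:QP} has a unique KKT point and satisfies Assumption~\ref{ass} on every compact interval. Its solution trajectory consists of two rays that meet at $p=0$. It is also an MPC problem with horizon one: the plant is $y^+=y+z$, the terminal weight is $H$, and the measured state is $y=pH^{-1}b$.

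\section{Regular NCP functions}\label{s:ncp}
An NCP function $\psi:\reals^2\to\reals$ is one whose zero set is the union of the nonnegative half-axes. For locally Lipschitz $\psi$, we use two facts about Clarke's generalized gradient \cite{clarke}. The map $\partial\psi$ is upper semicontinuous with compact convex values. Also, $\psi(\xi)-\psi(\xi')=G\cdot(\xi-\xi')$ for some generalized gradient $G$ at a point between $\xi$ and $\xi'$ (Lebourg's mean value theorem). An NCP function is semismooth at $0$ if it is directionally differentiable there and
\begin{equation}\label{eq:ss}
\sup_{G\in\partial\psi(\xi)}|\psi(\xi)-G\cdot\xi|=o(\|\xi\|).
\end{equation}

\begin{dfn}
An NCP function is \emph{regular} if it is locally Lipschitz, it is semismooth at $0$, and $G\cdot(1,m)\neq0$ for all $G\in\partial\psi(0)$ and all $m>0$.
\end{dfn}

The last condition says exactly that the generalized Jacobians of the KKT equations are nonsingular at the solution of each scalar problem $\min\{\frac m2z^2:z\le0\}$. It is therefore necessary if strong regularity is to imply nonsingularity, as it does in \cite[Proposition 1]{sspc}.

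Since $\partial\psi(0)$ is convex, regularity places it in $\reals^2_+\setminus\{0\}$, after replacing $\psi$ by $-\psi$ if needed. Let $0<\alpha_-\le\alpha_+$ be the extreme values of $G\cdot(1,1)$ on $\partial\psi(0)$. We call $\alpha_-/\alpha_+\in(0,1]$ the \emph{modulus} of $\psi$. We say that $\psi$ is \emph{homogeneous} if $\psi(s\xi)=s\psi(\xi)$ for $s>0$. The minimum function and the Fischer--Burmeister function \cite{fischer}
\[
\varphi(a,v)=a+v-\sqrt{a^2+v^2}
\]
are homogeneous and regular, with moduli $1$ and $3-2\sqrt2$. The penalized function of \cite{cck} is regular but not homogeneous.

\section{The predictor and corrector steps}\label{s:steps}
Let $F_\psi=(F_0,\psi(\xi_1),\psi(\xi_2),\dots)$. A \emph{step} from $(x,p)$ to $p^+=p+\Delta p$ chooses $G_i\in\partial\psi(\xi_i)$ and computes $x^+=x+\Delta x$ from
\begin{equation}\label{eq:step}
F_0+F_0'(\Delta x,\Delta p)=0,\qquad \psi(\xi_i)+G_i\cdot\xi_i'(\Delta x,\Delta p)=0\quad\text{for all }i,
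\end{equation}
where primes denote derivatives at $(x,p)$. This is the predictor of \cite{sspc} if $\Delta p\ne0$ and the corrector if $\Delta p=0$. The regularization used there adds $(0,\delta)$ to $G_i$, with $0\le\delta\le\|F_\psi(x,p)\|$. We take $\delta=0$ unless stated otherwise.

A \emph{run} is a sequence $(x_k,p_k)_{k\ge0}$ linked by steps. Repeated values of $p_k$ are corrector steps, so runs cover all step size rules and all stopping rules for the corrector. We say that $\psi$ has a \emph{uniform step size} on a problem if, for some $\kappa>0$, every run in $\mathcal P$ with $x_0=x^*(p_0)$, $\|p_1-p_0\|\le\kappa$ and $p_1=p_2=\cdots$ is well defined and converges to $x^*(p_1)$.

On problem \eqref{eq:QP}, all regular functions generate the same kind of dynamics. For a vector of \emph{weights} $\gamma\in[0,1]^n$, let $\Gamma=\operatorname{diag}(\gamma)$ and define $x(\gamma)=(z(\gamma),v(\gamma))$ by
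\begin{equation}\label{eq:w}
w(\gamma)=-[H(I-\Gamma)+\Gamma]^{-1}b,\qquad z(\gamma)=(I-\Gamma)w(\gamma),\qquad v(\gamma)=\Gamma w(\gamma).
\end{equation}
The inverse exists because $Hz+v=0$ and $z^Tv\ge0$ imply $z=v=0$. Weight $1$ treats a constraint as active and weight $0$ as inactive. In particular, each $x^*(p)$ equals $p\,x(\gamma)$ for some $\gamma\in\{0,1\}^n$.

\begin{dfn}
A sequence $\gamma^1,\gamma^2,\dots$ in $[0,1]^n$ is \emph{$(\tau,\eps)$-admissible} if consecutive terms $\gamma,\gamma^+$ satisfy, for every $i$,
\begin{equation}\label{eq:adm}
w_i(\gamma)\ge\eps\ \Rightarrow\ \gamma_i^+\ge\tau,\qquad\quad
w_i(\gamma)\le-\eps\ \Rightarrow\ \gamma_i^+\le\max\{(1-\tau)\gamma_i,\ \eps\}.
\end{equation}
We say that bound $i$ is \emph{pushed} in the first case and \emph{released} in the second.
\end{dfn}

\begin{prp}\label{prp:weights}
Consider \eqref{eq:QP} and a regular $\psi$ of modulus at least $2\tau>0$.
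\begin{enumerate}
\item[(i)] If $\psi$ is homogeneous, every step is well defined and gives $x^+=p^+x(\gamma^+)$, where $G_i$ is a positive multiple of $(\gamma_i^+,1-\gamma_i^+)$. If $x=p\,x(\gamma)$ and $p\,w_i(\gamma)\ne0$, then
\begin{equation}\label{eq:update}
\gamma_i^+=\gamma_i+\tau_i\big(\mathbf 1[p\,w_i(\gamma)>0]-\gamma_i\big)\quad\text{for some }\tau_i\ge2\tau .
\end{equation}
\item[(ii)] In general, for each $\eps>0$ there are $\vartheta\in(0,\eps]$ and $\bar p>0$ with the following property. If $0<|p|\le p^+\le\bar p$ and $\|x/p-x(\gamma)\|\le\vartheta$, then every step, regularized or not, is well defined. It gives $\|x^+/p^+-x(\gamma^+)\|\le\vartheta$ for some $\gamma^+\in[0,1]^n$ that satisfies \eqref{eq:adm} with $\sgn(p)\,w$ in place of $w$.
\end{enumerate}
\end{prp}
\begin{proof}
The proof is given in Appendix~\ref{a:weights}.
\end{proof}

\section{Path-following with a regular NCP function}\label{s:negative}
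A single QP defeats all regular functions whose modulus is above a given level.

\begin{thm}\label{thm:main}
For each $\tau\in(0,\frac12]$ there are a problem \eqref{eq:QP} and a constant $c_0>0$ such that, for every regular NCP function $\psi$ of modulus at least $2\tau$,
\begin{equation}\label{eq:fail}
\|z_k-z^*(p_k)\|\ge c_0\,p_k\qquad\text{whenever }p_k>0
\end{equation}
along each of the following runs.
\begin{enumerate}
\item[(a)] If $\psi$ is homogeneous: every run with $x_0=x^*(p_0)$, $p_0<0$ and $p_0\le p_1\le\cdots$. The generalized gradients are arbitrary, except that a step leaving $p=0$ exactly uses the same element of $\partial\psi(0)$ in all rows.
\item[(b)] In general: every run, regularized or not, with $x_0=x^*(p_0)$ and $0<-p_0\le p_1\le p_2\le\cdots\le\bar p$. Here $\bar p>0$ depends on $\psi$ and $\tau$ but not on the run.
\end{enumerate}
\end{thm}

\begin{cor}
No regular NCP function has a uniform step size on all strongly convex QPs. There is a QP on which the error at a fixed parameter value stays bounded away from zero on arbitrarily fine grids, however many corrector steps are taken.
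\end{cor}
\begin{proof}
In part (b), first take $p_0=-h$ and $p_k=h$ for $k\ge1$, with $h$ arbitrarily small. Then take any grid that goes from $-h$ to $h$ and on to $\bar p$.
\end{proof}

In case (a), an adaptive rule gains nothing by rejecting steps and shortening them, since the accepted steps still form a run. The theorem follows from a trap for the weights.

\begin{prp}\label{prp:trap}
For each $\tau\in(0,\frac12]$ there are a problem \eqref{eq:QP} and $\eps,c_1>0$ such that $w_1(\gamma)\le-\eps$ for all $\gamma$, and every $(\tau,\eps)$-admissible sequence with $\gamma^1_1\ge\tau$ satisfies $\|z(\gamma^k)-z^*(1)\|\ge c_1$ for all $k$.
\end{prp}
\begin{proof}
The construction is given in Appendices~\ref{a:cells} and~\ref{a:trap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $(H,b)$ from Proposition~\ref{prp:trap}. The substitution $(z,v)\mapsto(-v,-z)$ turns it into the mirror problem $(H^{-1},-H^{-1}b)$, and replaces $(\gamma,w)$ by $(1-\gamma,-w)$. Rule \eqref{eq:update} is invariant under this change. We use the direct sum of the two problems.

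(a) By Proposition~\ref{prp:weights}(i), the weights of the iterates with $p_k>0$ form an admissible sequence. Consider the first such iterate. If $p_{k-1}<0$, then $x_{k-1}=p_{k-1}x(\gamma)$ for some $\gamma$ and $p_{k-1}w_1(\gamma)>0$. The new first weight is thus at least $\tau$, and Proposition~\ref{prp:trap} gives \eqref{eq:fail}. If $p_{k-1}=0$, then $x_{k-1}=0$ and all new weights are equal. When they are at least $\frac12$, the first summand is trapped. Otherwise the mirror problem is trapped, which bounds its multiplier error from below. That error is a fixed linear function of its primal error, so \eqref{eq:fail} follows again.

(b) Decreasing $\eps$ strengthens \eqref{eq:adm}, so we may assume $\eps\le c_1/2$. Apply Proposition~\ref{prp:weights}(ii) inductively. It gives an admissible sequence with $\gamma_1^1\ge\tau$ and $\|z_k/p_k-z(\gamma^k)\|\le c_1/2$, and \eqref{eq:fail} follows from the first summand.
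\end{proof}

One might instead try to check offline that a given problem is safe. The same construction shows that this is intractable, although the QP itself can be solved in polynomial time.

\begin{thm}\label{thm:pspace}
There is an absolute constant $C_0$ such that the following problem is PSPACE-hard for every homogeneous regular NCP function. Given rational $H,b,x_0$, decide whether the corrector iteration for \eqref{eq:QP} at $p=1$, started at $x_0$, converges to the solution. This holds for matrices $H$ with condition number at most $C_0$ and at most $C_0$ nonzero entries per row, on instances where the answer does not depend on the choice of generalized gradients.
\end{thm}
\begin{proof}
The reduction is given in Appendix~\ref{a:pspace}.
\end{proof}

\begin{rmk}
These are worst-case results. In Theorem~\ref{thm:main} many constraints are degenerate at the same parameter value, which is a nongeneric event, and no attempt is made to keep the constants small. The theorems do not apply to damped steps, such as those produced by a line search on $\|F_\varphi\|^2$ \cite{dfk}.
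\end{rmk}

\section{An NCP function with a uniform step size}\label{s:positive}
Full steps can be kept if regularity is given up. Define $\chi(0)=0$ and, for $\xi\ne0$,
\begin{equation}\label{eq:chi}
\chi(\xi)=\varphi(\xi)\exp\big(-\ln^2(1+1/\varrho)\big),\qquad \varrho=|\varphi(\xi)|+\|\xi\|^2 .
\end{equation}
This is a continuously differentiable NCP function with $\nabla\chi(0)=0$. Its gradient is locally Lipschitz away from the origin. Let
\[
\mu(\varrho)=\frac{\varrho(1+\varrho)}{2\ln(1+1/\varrho)},
\]
which is the reciprocal of the derivative of the exponent in \eqref{eq:chi}. After division by a positive factor, the row $\chi+\nabla\chi\cdot d=0$ of \eqref{eq:step} becomes
\begin{equation}\label{eq:row}
\Big(\nabla\varphi+\frac{2\varphi}{|\varphi|+\mu}\,\xi\Big)\cdot d=-\frac{\mu}{|\varphi|+\mu}\,\varphi .
\end{equation}
At $\xi=0$ the row vanishes, and we replace it by $(1,1)\cdot d=0$. Equation \eqref{eq:row} is a slightly tilted Fischer--Burmeister row. Its right-hand side is damped according to that constraint's own data, and the damping disappears as $\xi$ approaches a point of an open half-axis.

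\begin{thm}\label{thm:smooth}
Let Assumption~\ref{ass} hold and take $\psi=\chi$. There are $\rho,\kappa,C,c_2>0$ such that every run in $\mathcal P$ with $\|x_0-x^*(p_0)\|\le\rho$ and $\|p_{k+1}-p_k\|\le\kappa$ is well defined, and its errors $e_k=\|x_k-x^*(p_k)\|$ have the following properties.
\begin{enumerate}
\item[(i)] If $p_k=\cdots=p_{k+j}$, then $e_{k+j}\le C\exp(-c_2\sqrt j)$.
\item[(ii)] If $e_0=0$ and all parameter increments are at most $h\le\kappa$, then $e_k\le Ch\ln(1/h)$ for all $k$.
\item[(iii)] If $F_0'$ and $c'$ are locally Lipschitz, the corrector converges quadratically at every parameter where strict complementarity holds.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{a:smooth}.
\end{proof}

With $\chi$, then, the unregularized path-following algorithm of \cite{sspc} has a valid step size on every problem satisfying Assumption~\ref{ass} with $\mathcal P$ convex. Each corrector loop reaches $\|F_\varphi\|\le\eps$ in $O(\ln^2(1/\eps))$ steps, uniformly along the trajectory. One linear system per sample is enough for the bound in (ii).

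\section{Conclusions}\label{s:conclusions}
Strong regularity does not give a uniform step size to full-step predictor-corrector methods built on any regular NCP function. For homogeneous functions the failure survives every step size rule, and deciding convergence is PSPACE-hard. A real-time guarantee for this class of problems must therefore come from a safeguard or from a function that is not regular, and \eqref{eq:chi} shows that the second route works. Its numerical performance, and the smallest dimension in which Theorem~\ref{thm:main} holds, remain to be studied.

\appendix
\section{Proof of Proposition~\ref{prp:weights}}\label{a:weights}
For \eqref{eq:QP} we have $\xi_i=(-z_i,v_i)$, and a step solves
\begin{equation}\label{eq:qpstep}
Hz^++p^+b+v^+=0,\qquad G_i\cdot\xi_i^+=G_i\cdot\xi_i-\psi(\xi_i).
\end{equation}
Write $\min\xi$ for the smaller entry of $\xi$. Since $\psi$ vanishes at $\xi-(\min\xi)(1,1)$, Lebourg's theorem gives
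\begin{equation}\label{eq:leb}
\psi(\xi_i)=\alpha_i'\min\xi_i ,
\end{equation}
where $\alpha_i'$ is the sum of the entries of a generalized gradient at a point of norm $O(\|\xi_i\|)$. If $x=p\,x(\gamma)$, then $\xi_i=pw_i(\gamma_i-1,\gamma_i)$, and so
\begin{equation}\label{eq:ident}
\min\xi_i=pw_i\big(\gamma_i-\mathbf 1[pw_i>0]\big),\qquad(\gamma_i^+,1-\gamma_i^+)\cdot\xi_i=pw_i(\gamma_i-\gamma_i^+).
\end{equation}

(i) Homogeneity and upper semicontinuity give $\partial\psi(\xi)\subset\partial\psi(0)$. Hence $G_i=\alpha_i(\gamma_i^+,1-\gamma_i^+)$ with $\gamma_i^+\in[0,1]$ and $\alpha_i,\alpha_i'\in[\alpha_-,\alpha_+]$. Euler's identity $G_i\cdot\xi_i=\psi(\xi_i)$ passes from gradients to their limits and convex combinations. Thus \eqref{eq:qpstep} has the unique solution $p^+x(\gamma^+)$. Inserting \eqref{eq:leb} and \eqref{eq:ident} into Euler's identity gives \eqref{eq:update} with $\tau_i=\alpha_i'/\alpha_i$.

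(ii) Let $\vartheta\le1$, and let $o(1)$ denote terms that vanish uniformly as $\bar p\to0$. Both $x$ and $\delta$ are $O(|p|)$. By upper semicontinuity, $G_i=\alpha_i(\gamma_i^+,1-\gamma_i^+)+o(1)$ with $\alpha_i\in[\alpha_-,\alpha_+]$ and $\gamma_i^+\in[0,1]$. By \eqref{eq:ss}, $G_i\cdot\xi_i-\psi(\xi_i)=o(1)|p|$. Since $|p|\le p^+$, the system for $x^+/p^+$ is an $o(1)$ perturbation of the system for $x(\gamma^+)$. The latter is uniformly invertible on the compact cube. So the step is well defined and $x^+/p^+=x(\gamma^+)+o(1)$.

Now divide $G_i\cdot\xi_i=\psi(\xi_i)+o(1)|p|$ by $p$ and use \eqref{eq:leb} and \eqref{eq:ident}. If $|w_i|\ge\eps$, we obtain \eqref{eq:update} up to an error $(O(\vartheta)+o(1))/\eps$. Choose $\vartheta$ and then $\bar p$ so that this error is at most $\tau\min\{\eps,1\}$ and $\|x^+/p^+-x(\gamma^+)\|\le\vartheta$. If $pw_i>0$, then $\gamma_i^+\ge2\tau-\tau$. If $pw_i<0$, then $\gamma_i^+\le(1-2\tau)\gamma_i+\tau\eps\le\max\{(1-\tau)\gamma_i,\eps\}$. \qed

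\section{A quadratic program that simulates a network}\label{a:cells}
We use bounds $z\le p\bar z$, which take the form \eqref{eq:QP} after subtracting $p\bar z$ from $z$, and we work at $p=1$. Suppose a stationarity equation reads $\Lambda^{-1}\Phi_i(z)+v_i=0$. Then \eqref{eq:w} means that
\begin{equation}\label{eq:stiff}
\Phi_i(z)+d_i(z_i-\bar z_i)=0,\qquad w_i=(1+d_i/\Lambda)(z_i-\bar z_i),\qquad d_i=\frac{\Lambda\gamma_i}{1-\gamma_i}\in[0,\infty].
\end{equation}
Formulas are derived for $0<d_i<\infty$ and extend to the endpoints by continuity.

A \emph{network} is a square matrix $W$ with entries in $\{-1,0,1\}$ and at most two nonzero entries in each row and column. Its Boolean dynamics are
\begin{equation}\label{eq:bool}
\sigma_j^{k+1}=\mathbf 1\big[(W\sigma^k)_j\ge1\big].
\end{equation}
Each index $j$, called a \emph{cell}, receives three variables with bounds
\[
y_j\le1,\qquad e_j\le3,\qquad s_j\le\eta:=1/500 .
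\]
The objective is $f/\Lambda$, where
\begin{equation}\label{eq:f}
f=\frac12\sum_j\Big[\nu(y_j-I_j)^2+s_j^2+(e_j-y_j-s_j)^2\Big],\qquad I_j=5(Ws)_j+\pi_j .
\end{equation}
The vector $\pi$ is an external input. It may change from step to step, subject to $\|\pi\|_\infty\le M$. The linear map $(y,e,s)\mapsto(y-5Ws,\,s,\,e-y-s)$ and its inverse have norms bounded by absolute constants. So the Hessian is positive definite, its condition number is $O(1/\nu)$, and it has boundedly many entries per row.

Given $\tau$ and $\nu$, put $\Lambda=1/(\nu\tau)$. Choose an integer $T_0$ with $(1-\tau)^{T_0}\le\nu^2/(2\Lambda)$, put $T=2T_0$, and let $\eps\le\nu^2/(12\Lambda)$. Along a $(\tau,\eps)$-admissible sequence:
\begin{itemize}
\item a pushed bound has $d^+\ge1/\nu$ at the next step;
\item a released bound has $d^+\le\max\{d,\nu^2\}$;
\item after $T_0$ consecutive releases, $d\le\nu^2$.
\end{itemize}
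Write $d_y,d_e,d_s$ for the three values in a cell. The cell is
\begin{itemize}
\item \emph{resting} if $d_y,d_e,d_s\le\nu^2$;
\item \emph{firing} if $d_y,d_e\ge1/\nu$ and $d_s\le\nu^2$;
\item \emph{silent} if $d_e<3\eta$, or if $d_y,d_s\ge1/\nu$.
\end{itemize}
For small $\nu$, resting cells are silent. The idea is that a large input enforces $y=1$ and $e=3$, which drives $s$ to $1$. The bound on $s$ then suppresses the output for as long as the weight on $e$ takes to decay.

\begin{lem}\label{lem:cell}
If $\nu$ is small enough, depending only on $M$, every cell has the following properties along every $(\tau,\eps)$-admissible sequence.
\begin{enumerate}
\item[(a)] Always $|s|\le3$. If the cell is firing, $|s-1|\le11\eta$. If it is silent, $|s|\le11\eta$.
\item[(b)] A resting cell with $I\ge4$ is firing at the next step.
\item[(c)] A firing or silent cell with $I\le\frac12$ is silent at the next step.
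\item[(d)] A resting cell with $I\le\frac12$ has all its bounds released and remains resting. From any state, a cell is resting after $T$ consecutive steps with $I\le\frac12$.
\end{enumerate}
\end{lem}
\begin{proof}
Constants in $O(\cdot)$ depend only on $M$. Put $\beta=5\nu W^T(y-I)$, drop the cell index, and let $t=e-y-s$. Equations \eqref{eq:stiff} are
\[
\nu(y-I)-t+d_y(y-1)=0,\qquad t+d_e(e-3)=0,\qquad s-t-\beta+d_s(s-\eta)=0 .
\]
Define
\[
R_y=\frac1{\nu+d_y},\quad R_e=\frac1{d_e},\quad R_s=\frac1{1+d_s},\quad \hat y=1+\nu R_y(I-1),\quad \hat s=\eta+R_s(\beta-\eta).
\]
The solution is
\begin{equation}\label{eq:series}
y=\hat y+R_yt,\qquad s=\hat s+R_st,\qquad e=3-R_et,\qquad t=\frac{3-\hat y-\hat s}{1+R_y+R_s+R_e}.
\end{equation}
It follows from \eqref{eq:stiff} that $w_y,w_e,w_s$ are respectively
\begin{equation}\label{eq:signs}
t+\nu(I-1),\qquad \hat y+\hat s-3,\qquad t+\beta-\eta ,
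\end{equation}
each multiplied by a factor of at least $\nu/(3\Lambda)$. Thus a bound is pushed if its expression in \eqref{eq:signs} is at least $\nu/4$, and released if it is at most $-\nu/4$.

(a) The number $\hat y$ lies between $1$ and $I$, and $y$ lies between $\hat y$ and $3-\hat s$. With \eqref{eq:series} this gives
\[
|\hat s|\le\eta+|\beta|,\qquad|y-I|\le3+|\hat s|+|I|,\qquad|t|\le(2+|\hat s|)\min\{1,d_e\}+\nu|I-1| .
\]
Let $A$ and $B$ be the maxima of $|s|$ and $|\beta|$ over all cells. Since $|I|\le10A+M$,
\[
B\le10\nu(3+\eta+B+10A+M),\qquad A\le2+2\eta+2B+\nu(1+10A+M).
\]
For small $\nu$ we conclude that $A\le3$, $B=O(\nu)$ and $I=O(1)$, whatever the weights are.

If $d_e<3\eta$, then $|s|\le|\hat s|+|t|\le10\eta+O(\nu)$. If $d_s\ge1/\nu$, then $s=\eta+O(\nu)$. In a firing cell $R_y$, $R_e$, $1-R_s$, $\hat y-1$ and $\hat s$ are all $O(\nu)$, so $t$ and $s$ equal $1+O(\nu)$.

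(b) In a resting cell $t=O(\nu^2)$, $\hat y=I+O(\nu)$ and $\hat s=O(\nu)$. By \eqref{eq:signs}, the bounds on $y$ and $e$ are pushed and the bound on $s$ is released.

(c) Whenever $I\le\frac12$ we have $\hat y\le1$ and $3-\hat y-\hat s\ge1$, so the bound on $e$ is released. If $d_e^+<3\eta$ there is nothing more to prove. Otherwise $d_e\ge3\eta$, and then $d_y\ge1/\nu$ because the cell is firing or silent. Hence $t\ge(3+1/(3\eta))^{-1}\ge2\eta$. By \eqref{eq:signs} the bounds on $y$ and $s$ are pushed, so the cell is silent at the next step.

(d) As in (c), the bound on $e$ is released at every step with $I\le\frac12$. After $T_0$ such steps $d_e\le\nu^2$. Whenever $d_e\le\nu^2$ and $I\le\frac12$, we have $t=O(\nu^2)$, and \eqref{eq:signs} shows that the other two bounds are released as well. Both claims follow.
\end{proof}

\begin{lem}\label{lem:sim}
Let $\sigma^k$ solve \eqref{eq:bool}, and suppose that any two times at which the same entry equals $1$ differ by more than $T$. Suppose that at the first step the cells with $\sigma_j=1$ are firing and the others are resting, and that $\|\pi\|_\infty\le\frac14$ from then on. Then at every step $k$, cell $j$ is firing if $\sigma_j^k=1$ and silent otherwise.
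\end{lem}
\begin{proof}
Assume the claim up to step $k$. At these steps Lemma~\ref{lem:cell}(a) gives $|I_j-5(W\sigma)_j|\le110\eta+\frac14\le\frac12$. If $\sigma_j^{k+1}=0$, then $I_j\le\frac12$ and (c) applies. If $\sigma_j^{k+1}=1$, then $I_j\ge4$. In that case the input was at most $\frac12$ during the preceding $T$ steps, or else at all steps since the cell started at rest. By (d) the cell is resting at step $k$, and (b) applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:pspace}}\label{a:pspace}
Take $M=0$, so that $\nu$ is an absolute rational constant. Take a rational $\tau>0$ that is at most half the modulus of $\psi$.

Consider a deterministic polynomial-space machine and an input. Its transition map is computed by a Boolean circuit of polynomial size. Include in each configuration a flag bit equal to $1$. Let accepting configurations map to the zero string and rejecting configurations to themselves. The rows of $W$ can implement copying, $a\vee a'$ and $a\wedge\neg a'$. With the flag as the constant $1$, these gates can compute the transition map, and they send the zero string to itself. Insert copy gates until the circuit is layered, has fan-out at most two and has depth greater than $T$. Then identify its output layer with its input layer.

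Start \eqref{eq:bool} with the initial configuration in that layer and zeros elsewhere. Only one layer is nonzero at a time, so the spacing condition of Lemma~\ref{lem:sim} holds. The state eventually vanishes if and only if the machine accepts.

Choose $x_0$ with $\xi_i=(0,1)$ for the $y$ and $e$ bounds of the cells with $\sigma_j^1=1$, and $\xi_i=(1,0)$ for all other bounds. By Euler's identity the first weights are $1$ and $0$ respectively. By Proposition~\ref{prp:weights}(i) the weights are admissible, so Lemma~\ref{lem:sim} applies. If the machine rejects, every iterate has a firing cell and violates its bound $s\le\eta$ by more than $\frac12$. If it accepts, Lemma~\ref{lem:cell}(d) shows that eventually all bounds are released at every step. Then $\gamma^k\to0$ by \eqref{eq:update}. The limit $x(0)$ is the solution, because the unconstrained minimizer $y=e=s=0$ is feasible. \qed

\section{Proof of Proposition~\ref{prp:trap}}\label{a:trap}
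By Lemma~\ref{lem:sim}, a ring of $N=T+1$ cells carries a pulse forever. The difficulty is that only one initial weight is known. We use that weight to start a timer, which holds the ring back until all its cells rest and then injects one pulse. We first allow a block lower triangular matrix $\tilde H$ with symmetric positive definite diagonal blocks, for which \eqref{eq:w} is still well defined. Symmetry is restored at the end.

\emph{Constants.} Choose an integer $T_1\geq 1$ with $(1-\tau)^{T_1}\le\frac1{10}$. Divide $(\frac1{10},\frac15)$ into $T_1+1$ open intervals of equal length $\iota\le\frac1{20}$. Put $K=40/\iota$ and $M=2K$. Choose $\nu\le1/(8K)$ as in Lemma~\ref{lem:cell}, which fixes $\Lambda,T_0,T$ and $N$. Finally let
\[
m=(N+1)T,\qquad\Lambda_0=4m/\tau,\qquad 0<\eps<\min\Big\{\frac{\nu^2}{12\Lambda},\ \frac{\iota}{4m\Lambda_0}\Big\}.
\]

\emph{The triangular system.} The first $m$ scalar blocks form the timer. With $u_0=0$, they are
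\[
\Lambda_0^{-1}(u_j-u_{j-1})+v_j=0,\qquad u_j\le p\,q_j,\qquad q_j=2-j/m .
\]
For each midpoint $\theta$ of the $T_1+1$ intervals, add a scalar block
\[
\Lambda^{-1}\big(\pi^\theta-K(\theta p-u_m)\big)+v^\theta=0,\qquad\pi^\theta\le0 .
\]
Add also a separate block \eqref{eq:f} for each $\theta$, with $N$ cells and inputs $I_1=5s_N+\pi^\theta$ and $I_j=5s_{j-1}$ for $j\ge2$. Fix a $(\tau,\eps)$-admissible sequence with $\gamma_1^1\ge\tau$. Superscripts $k$ denote values at $\gamma^k$.

\emph{The timer stays high for $m$ steps.} By \eqref{eq:stiff},
\begin{equation}\label{eq:timer}
u_j=\frac{u_{j-1}+d_jq_j}{1+d_j}\in[0,2],\qquad w_j=\frac{1+d_j/\Lambda_0}{1+d_j}\,(u_{j-1}-q_j),
\end{equation}
and the last fraction is at least $1/\Lambda_0$. In particular $w_1\le-1/\Lambda_0$ for all weights. If $\gamma_j\ge\tau$, then $d_j\ge4m$ and $u_j\ge q_j-\frac1{2m}$, so for $j<m$ bound $j+1$ is pushed. By induction $\gamma_k^k\ge\tau$ for $k\le m$. Since $u_j\ge\min\{u_{j-1},1\}$, we get $u_m^k\ge\frac12$ for $k\le m$.

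\emph{The timer jumps over a threshold.} If $u_m^k>\frac15$ for all $k$, conclusion \eqref{eq:far} below already holds. Otherwise let $k_0>m$ be the first step with $u_m\le\frac15$. Put $\Sigma=d_1+\dots+d_m$. From \eqref{eq:timer},
\[
1-u_m\le\prod_j(1+d_j)^{-1}\le(1+\Sigma)^{-1},\qquad u_j\le2\Sigma .
\]
Thus $\Sigma^{k_0}\le\frac14$, and all timer bounds are released while $\Sigma\le\frac13$. By induction,
\[
d_j^{k'}\le\max\{(1-\tau)^{k'-k}d_j^k,\ 2\Lambda_0\eps\}\qquad(k'\ge k\ge k_0),
\]
and $\Sigma^{k}\le\frac14(1-\tau)^{k-k_0}+\frac1{40}$. Hence $u_m^k\le\frac1{10}$ for $k\ge k_0+T_1$. On the set $\Sigma\le\frac12$ we have $0\le\partial u_m/\partial d_j\le2$, so also
\begin{equation}\label{eq:mono}
u_m^{k'}\le u_m^k+4m\Lambda_0\eps<u_m^k+\iota\qquad(k'\ge k\ge k_0).
\end{equation}
At most $T_1$ terms $u_m^k$ lie in $(\frac1{10},\frac15)$, so one of the $T_1+1$ intervals contains none of them. Let $\theta$ be its midpoint and let $k_1\ge k_0$ be the first step with $u_m<\theta$. By \eqref{eq:mono}, the numbers $\zeta^k=K(\theta-u_m^k)\in[-M,M]$ satisfy
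\[
\zeta^k\le-20\quad(k<k_1),\qquad\zeta^k\ge20\quad(k\ge k_1).
\]

\emph{One pulse is injected.} Consider the blocks belonging to this $\theta$; those of the other thresholds have no influence on them. We have $\pi^\theta=\zeta/(1+d)$, and its bound is released for $k<k_1$ and pushed for $k\ge k_1$. Consequently
\[
\pi^\theta\le-19\quad(T_0<k<k_1),\qquad\pi^\theta\ge19\quad(k=k_1),\qquad|\pi^\theta|\le M\nu\le\tfrac14\quad(k>k_1).
\]
Since $|s_N|\le3$, the first cell has $I_1\le\frac12$ for $T_0<k<k_1$. By Lemma~\ref{lem:cell}(a), (d) and induction on $j$, cell $j$ is resting for $T_0+1+jT\le k\le k_1$. As $k_1>m$, all cells rest at step $k_1$. At step $k_1+1$ the first cell fires and the others rest. By Lemma~\ref{lem:sim}, some cell fires at every later step. We have shown that at every step
\begin{equation}\label{eq:far}
\text{one of the variables $u_m$, $\pi^\theta$, $s_j$ is at least }\tfrac1{10}.
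\end{equation}
Let $\gamma^*$ equal $1$ on the bounds of the variables $\pi^\theta$ and $0$ elsewhere. At $\gamma^*$ all the variables $u,\pi,y,e,s$ vanish. Moreover $w_i>0$ where $\gamma_i^*=1$, and $w_i<0$ where $\gamma_i^*=0$.

\emph{Restoring symmetry.} Write the triangular system, after shifting the bounds, as $(\tilde H,\tilde b)$, and denote its map \eqref{eq:w} by $\tilde w$. Number its blocks $1,\dots,J$. For $0<\varsigma<1$, let $E$ be the diagonal matrix equal to $\varsigma^j$ on block $j$. Let $H$ be the symmetric matrix with the same lower block triangle as $E\tilde HE^{-1}$, and put $b=E\tilde b$. As $\varsigma\to0$, $H$ tends to the block diagonal of $\tilde H$, so it is positive definite for small $\varsigma$. Also $E^{-1}HE=\tilde H+O(\varsigma^2)$. Since $E$ commutes with $\Gamma$,
\[
E^{-1}w(\gamma)=\tilde w(\gamma)+O(\varsigma^2)\quad\text{uniformly on }[0,1]^n .
\]
Fix $\varsigma$ so that each entry of the remainder is at most $\min\{\eps/2,1/40\}$ in absolute value, and so that the signs at $\gamma^*$ are preserved. Then $x^*(1)=x(\gamma^*)$. Put $\eps'=\varsigma^J\eps/2$. Every $(\tau,\eps')$-admissible sequence for $(H,b)$ is $(\tau,\eps)$-admissible for $(\tilde H,\tilde b)$, and $w_1\le-\eps'$ everywhere. By \eqref{eq:far}, $\|z(\gamma^k)-z^*(1)\|\ge\varsigma^J/20$ for all $k$. \qed

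\section{Proof of Theorem~\ref{thm:smooth}}\label{a:smooth}
The notation of the preceding constructions is no longer in use. The positive constants $C$ and $a$ depend only on the problem and may change from line to line. Write $e=\|x-x^*(p)\|$.

\emph{Uniform invertibility.} At a solution, the matrix of \eqref{eq:step} is nonsingular for all $G_i\in\partial\varphi(\xi_i)$, by the following standard argument. Take a null vector. Since $G_i\in\reals_+^2\setminus\{0\}$, we have $(\nabla_zc_i\,\Delta z)\Delta v_i\ge0$. Moreover $\nabla_zc_i\,\Delta z=0$ if $v_i>0$, and $\Delta v_i=0$ if $c_i<0$. Multiplying the stationarity rows by $\Delta z^T$ gives $\Delta z^T\nabla_z^2L\,\Delta z\le0$. The SSOSC gives $\Delta z=0$, and the LICQ gives $\Delta\lambda=0$ and $\Delta v=0$.

By compactness and upper semicontinuity, the inverses stay uniformly bounded when $e$ is small and each $G_i$ is close to $\partial\varphi(\xi_i)$. The mean value theorem, applied row by row, then gives
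\begin{equation}\label{eq:eb}
a\,e\le\|F_\varphi(x,p)\|\le Ce
\end{equation}
for small $e$, uniformly in $p\in\mathcal P$.

\emph{A merit function.} The function $\mu$ is increasing and continuously differentiable on $[0,\infty)$, with $\mu(0)=\mu'(0)=0$. For $t,\ell\ge0$, with $\mu=\mu(t+\ell)$, define
\[
S(t,\ell)=\frac{t\mu}{t+\mu},\qquad V(t,\ell)=\int_0^tS(t',\ell)\,dt',
\]
where $S(0,0)=0$. With $t=|\varphi(\xi)|$, $r=\|\xi\|$ and $\ell=r^2$, the right-hand side of \eqref{eq:row} is $-\sgn(\varphi)S$. We have
\[
\partial_\ell S=\mu'\Big(\frac t{t+\mu}\Big)^2,\qquad\partial_tS=\Big(\frac\mu{t+\mu}\Big)^2+\partial_\ell S .
\]
As $t\to0$, uniformly for bounded $r$,
\begin{equation}\label{eq:limits}
\partial_\ell S\to0,\qquad\frac{rt}{t+\mu}\to0,\qquad\frac{r\,\partial_\ell S}{\partial_tS}\to0 .
\end{equation}
Indeed, for small $r$ these quantities are bounded by $\mu'$, $r$ and $r$. For $r$ bounded away from zero, so is $\mu$, and they are $O(t)$. Hence $0\le\partial_\ell S\le\partial_tS\le2$ for small $t$. Integrating in $t$ gives
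\begin{equation}\label{eq:V}
0\le V(t-S,\ell)\le V(t,\ell)-\tfrac14S^2,\qquad r\,\partial_\ell V=o(1)\,S .
\end{equation}
Let $S_i,V_i$ be the values at $\xi_i$, and put
\[
\cV=\tfrac14\|F_0\|^2+\sum_iV_i,\qquad\cD^2=\|F_0\|^2+\sum_iS_i^2 .
\]
For small $t$ we have $at/\ln(1/t)\le S\le t$. Therefore $at^2/\ln(1/t)\le V\le t^2$ and $V\le tS\le CS^2\ln(1/S)$. Together with \eqref{eq:eb}, this gives for small $e>0$
\begin{equation}\label{eq:compare}
\cV\le Ce^2,\qquad e^2\le C\,\cV\ln(1/\cV),\qquad\cD^2\ge a\,\cV/\ln(1/\cV).
\end{equation}

\emph{One step.} Let $o(\cdot)$ refer to $e+\|\Delta p\|\to0$, uniformly in $p$. By \eqref{eq:limits}, the coefficient vector in \eqref{eq:row} is $\nabla\varphi+o(1)$. Also $(1,1)\in\partial\varphi(0)$. So the step is well defined, and $\omega=\|\Delta x\|+\|\Delta p\|$ satisfies
\begin{equation}\label{eq:omega}
\omega\le C(\cD+\|\Delta p\|)\le C(e+\|\Delta p\|),\qquad S_i\le C\omega,\qquad F_0^+=o(\omega).
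\end{equation}
Fix $\epsilon\in(0,1)$. We claim that, when $e+\|\Delta p\|$ is small enough,
\begin{equation}\label{eq:rowdec}
V_i^+\le V_i-\tfrac14S_i^2+C\epsilon\omega^2,
\end{equation}
with $C$ independent of $\epsilon$. We may assume $\omega>0$, and we drop the index $i$.

Suppose first that $r<\omega/\epsilon$. Then $t^+$ and $r^+$ are $O(\omega/\epsilon)$. Hence $V^+\le t^+\mu(t^++\ell^+)=o(\omega^2)$, because $\mu(\varrho)=o(\varrho)$. Since $V\ge S^2/4$ by \eqref{eq:V}, the claim follows.

Suppose next that $r\ge\omega/\epsilon$. The increment $\xi^+-\xi$ is $O(\omega)$ and differs from its linearization by $o(\omega)$. The linearization error of $\varphi$ is at most $\|\xi^+-\xi\|^2/(2r)=O(\epsilon\omega)$. So \eqref{eq:row} gives $t^+=t-S+O(\epsilon\omega)$. The function $S$ is Lipschitz, so it is $O(\omega)$ at all points within $O(\omega)$ of $(t,\ell)$. Consequently $V(t^+,\ell)=V(t-S,\ell)+O(\epsilon\omega^2)$. By the last part of \eqref{eq:V}, changing $r$ to $r^+$ costs a further $o(\omega^2)$. The first part of \eqref{eq:V} now gives \eqref{eq:rowdec}.

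Sum \eqref{eq:rowdec}, use \eqref{eq:omega} and \eqref{eq:compare}, and fix $\epsilon$ small. We obtain $\rho_1>0$ and $a_0\in(0,1]$ such that, whenever $e,\|\Delta p\|\le\rho_1$,
\begin{equation}\label{eq:rec}
\cV^+\le\cV-\tfrac18\cD^2+\|\Delta p\|^2\le\cV-\frac{a_0\cV}{\ln(1/\cV)}+\|\Delta p\|^2 .
\end{equation}

\emph{Conclusion.} Let $\bar\cV>0$ be small, and suppose that all increments satisfy
\begin{equation}\label{eq:kappa}
\|\Delta p\|^2\le\frac{a_0\bar\cV}{2\ln(2/\bar\cV)} .
\end{equation}
Then the set $\{e\le\rho_1,\ \cV\le\bar\cV\}$ is invariant. Indeed, \eqref{eq:rec} gives $\cV^+\le\bar\cV$ both when $\cV\le\bar\cV/2$ and when $\cV\ge\bar\cV/2$. By \eqref{eq:compare}, $e$ is as small as we wish on this set. So \eqref{eq:omega} and the uniform continuity of $x^*$ give $e^+\le\rho_1$. Fix such a $\bar\cV$, define $\kappa$ by \eqref{eq:kappa}, and choose $\rho\le\rho_1$ so that $e\le\rho$ implies $\cV\le\bar\cV$. All runs in the theorem are then well defined.

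If $\Delta p=0$, \eqref{eq:rec} shows that $\ln^2(1/\cV)$ grows by at least $2a_0$ per step. With \eqref{eq:compare}, this proves (i). For (ii), apply the invariance with $\bar\cV=(4/a_0)h^2\ln(1/h)$, reducing $\kappa$ if necessary, and use \eqref{eq:compare}. Under the hypotheses of (iii), $F_\chi$ has a Lipschitz derivative near the solution. That derivative is nonsingular at the solution, because $\nabla\chi$ is a positive multiple of $\nabla\varphi$ on the open half-axes. The corrector converges by (i), so it converges quadratically by the classical theorem for Newton's method. \qed

\begin{thebibliography}{99}
\bibitem{robinson} S. M. Robinson, ``Strongly regular generalized equations,'' \emph{Math. Oper. Res.}, vol. 5, 1980.
\bibitem{zavala} V. M. Zavala and M. Anitescu, ``Real-time nonlinear optimization as a generalized equation,'' \emph{SIAM J. Control Optim.}, vol. 48, 2010.
\bibitem{dkrv} A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov, ``An Euler--Newton continuation method for tracking solution trajectories of parametric variational inequalities,'' \emph{SIAM J. Control Optim.}, vol. 51, 2013.
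\bibitem{sspc} D. Liao-McPherson, M. M. Nicotra, and I. V. Kolmanovsky, ``A semismooth predictor corrector method for real-time constrained parametric optimization with applications in model predictive control,'' in \emph{Proc. 57th IEEE Conf. Decision and Control}, 2018, arXiv:1812.01634.
\bibitem{bg} I. Ben Gharbia and J. C. Gilbert, ``Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix,'' \emph{Math. Program.}, vol. 134, 2012.
\bibitem{chr} F. E. Curtis, Z. Han, and D. P. Robinson, ``A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization,'' \emph{Comput. Optim. Appl.}, vol. 60, 2015.
\bibitem{fischer} A. Fischer, ``A special Newton-type optimization method,'' \emph{Optimization}, vol. 24, 1992.
\bibitem{sunqi} D. Sun and L. Qi, ``On NCP-functions,'' \emph{Comput. Optim. Appl.}, vol. 13, 1999.
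\bibitem{cck} B. Chen, X. Chen, and C. Kanzow, ``A penalized Fischer--Burmeister NCP-function,'' \emph{Math. Program.}, vol. 88, 2000.
\bibitem{qisun} L. Qi and J. Sun, ``A nonsmooth version of Newton's method,'' \emph{Math. Program.}, vol. 58, 1993.
\bibitem{qijiang} L. Qi and H. Jiang, ``Semismooth Karush--Kuhn--Tucker equations and convergence analysis of Newton and quasi-Newton methods for solving these equations,'' \emph{Math. Oper. Res.}, vol. 22, 1997.
\bibitem{mangasarian} O. L. Mangasarian, ``Equivalence of the complementarity problem to a system of nonlinear equations,'' \emph{SIAM J. Appl. Math.}, vol. 31, 1976.
\bibitem{hart} S. Hart and A. Mas-Colell, ``Uncoupled dynamics do not lead to Nash equilibrium,'' \emph{Amer. Econ. Rev.}, vol. 93, 2003.
\bibitem{apr} I. Adler, C. Papadimitriou, and A. Rubinstein, ``On simplex pivoting rules and complexity theory,'' in \emph{Proc. IPCO}, 2014.
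\bibitem{fs} J. Fearnley and R. Savani, ``The complexity of all-switches strategy improvement,'' \emph{Log. Methods Comput. Sci.}, vol. 14, 2018.
\bibitem{ph} I. P. A. Papadopoulos and M. Hinterm\"uller, ``Mesh-dependent iteration count growth in primal-dual active set strategies,'' arXiv:2607.26622, 2026.
\bibitem{clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem{dfk} T. De Luca, F. Facchinei, and C. Kanzow, ``A semismooth equation approach to the solution of nonlinear complementarity problems,'' \emph{Math. Program.}, vol. 75, 1996.
\end{thebibliography}
\end{document}
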